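# SAFE LINEAR BANDITS UNDER UNOBSERVED OPERATOR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the safe linear bandit problem, every action must satisfy an unobserved constraint, obtained by applying a known linear map $B$ to the reward parameter. Existing regret bounds see $B$ only through its norm. We ask which properties of $B$ set the price of safety when the parameter is a function of smoothness $s$ and $B$ is a translation-invariant operator, such as a derivative. Safety is free if $B$ is scalar or obeys the positive maximum principle. Every other $B$ forces regret of order at least $T^{2/3}$ once the safety threshold is small. For differential and classical pseudodifferential operators of order $m$ in this second class, we determine the minimax regret up to logarithmic factors. Its exponent changes form at $s-m=3$. The optimal algorithm embeds wavelet measurements in nearly optimal actions.

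***Index Terms*—** stochastic linear bandit, safe learning, kernel bandit, minimax regret, maximum principle.

## 1. INTRODUCTION

Amani, Alizadeh and Thrampoulidis [1] introduced a linear bandit in which the action $x$ earns $x^\top\theta_\star$ and must satisfy $x^\top B\theta_\star\le z$. Only the reward is observed. Their UCB algorithm and the Thompson Sampling algorithm of Moradipari, Alizadeh and Thrampoulidis [2] have regret $\widetilde{\mathcal O}(\sqrt T)$ when the optimal action has a known positive slack, and $\widetilde{\mathcal O}(T^{2/3})$ in general. The key step of [2] bounds the ratio between the confidence widths of the constraint and of the reward using $\|B\|_2$ and the condition number of the Gram matrix.

This paper asks *which properties of $B$ actually determine the regret*. The question is sharpest when $\theta_\star$ is a function and the constraint limits, for example, its slope or curvature. Then $B$ is unbounded, and the bounds above say nothing. For Matérn smoothness $s$ in dimension $d$, we prove that the minimax regret has the following exponents. The last three rows assume that $z$ is below a constant multiple of the norm bound on $\theta_\star$.

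| Operator $B$ (see Definition 2.1) | Exponent of $T$ |
|---|---|
| scalar or dissipative | $\frac{s+d}{2s+d}$ |
| classical of order $m$, not dissipative, $0<s-m\le3$ | $\max\left\{\frac23,\frac{s+m+d}{2s+d}\right\}$ |
| classical of order $m$, not dissipative, $s-m\ge3$ | $\max\left\{\frac23,\frac{2s+d-3}{3s+d-m-3}\right\}$ |
| a nonzero shift | $\frac{2s+d}{3s+d}$ |

The first row is the unconstrained rate. The last is the rate of uniform exploration followed by commitment. The number three has a geometric source. To evaluate $B\theta_\star$ at a good location, the learner must probe a neighborhood of some width $w$. The loss there grows like $w^2$, but it can grow that fast only on a fraction $w$ of the domain.

Safe linear bandits with noisy observations of the constraint are treated in [3, 4, 5]. The constrained kernel bandits of [6, 7, 8] also observe the constrained function. The unconstrained Matérn rate comes from [9, 10, 11, 12]. In linear partial monitoring [13], which has no safety requirement, the exponents $1/2$ and $2/3$ reflect whether good actions reveal the needed information. Our lower bounds quantify that principle scale by scale. We know of no earlier regret bounds for an unobserved operator constraint.

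We borrow several ideas. Shrinking an action toward the origin appears in [1, 2, 5]. Estimating $B\theta_\star$ through wavelets follows [14], and our probe amplitudes resemble inverse gap weighting [15]. Lemma 3.2 is inspired by the Fefferman–Phong analysis of nonnegative smooth functions [16].

### 1.1. Safe linear bandit problem with an operator constraint

**Reward.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $s>0$. The unknown real function $\theta_\star$ lies in
$$\Theta=\{\theta:\|\theta\|_s\le S\},\qquad \|\theta\|_s^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^{s+d/2}|\hat\theta(k)|^2 .$$
This is a ball in the Hilbert space of the periodic Matérn kernel. The action set $\mathcal D_0$ consists of the nonnegative measures on $\mathbb T^d$ of mass at most one, so an action allocates a unit budget among locations. As in [2], $\mathcal D_0$ is compact and convex and contains the origin. With $\langle x,\theta\rangle=\int\theta\,dx$, playing $x_t$ returns
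$$r_t=\langle x_t,\theta_\star\rangle+\xi_t. \tag{1}$$

**Safety constraint.** For a known operator $B$ and a known $z>0$, the action $x_t$ is safe if
$$\langle x_t,B\theta_\star\rangle\le z. \tag{2}$$
The left side is never observed.

**Goal.** Let $v(\theta)$ be the best expected reward of an action that is safe for $\theta$. The regret is $R(T)=\sum_{t\le T}\big(v(\theta_\star)-\langle x_t,\theta_\star\rangle\big)$. A policy is *safe* if, for every $\theta_\star\in\Theta$, all $T$ actions satisfy (2) with probability at least $1-1/T$. We write $R^\star(T)$ for the least worst-case expected regret of a safe policy.

All our results also hold if a location $u_t$ is drawn from $x_t$, with missing mass meaning no action, and the learner sees $u_t$ and $\theta_\star(u_t)+\xi_t$. In that version, (2) constrains a randomized policy, as in [4]. The upper bounds carry over because the added noise is bounded, and Lemma 4.1 covers both kinds of feedback.

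## 2. SAFE WAVELET PROBING ALGORITHM

Our algorithm, Safe-WP, works in epochs. Each has an exploration phase, which halves a tolerance $\epsilon$, and an exploitation phase. Throughout, $c$ and $C$ denote positive constants that may depend on $d,s,S,z,B$ and the noise level. The notation $\widetilde{\mathcal O}$ also hides powers of $\log T$.

### 2.1. Model assumptions

**Assumption 1.** *Given the past and $x_t$, the noise $\xi_t$ is centered and $R$-sub-Gaussian, where $R>0$.*

**Assumption 2.** *$\widehat{B\theta}(k)=b(k)\hat\theta(k)$, where $b(-k)=\overline{b(k)}$ and $|b(k)|\le C(1+|k|)^m$ for some $0\le m<s$.*

Put
$$\rho=s-m,\qquad \sigma=\min\{\rho,3\},\qquad p=\max\Big\{2,\frac{2s+d-\sigma}{\rho}\Big\}. \tag{3}$$
On $\Theta$ we have $\|B\theta\|_\rho\le C$. Hence $\theta$ and $B\theta$ are uniformly Hölder continuous, and bounded by some $M\ge z$.

**Definition 2.1.** The operator $B$ is

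- *scalar* if it is a multiple of the identity;
- *dissipative* if $B\theta(u)\le0$ whenever a smooth $\theta$ has a nonnegative global maximum at $u$;
- *classical of order $m$* if $b$ extends smoothly to $\mathbb R^d$, with $|\nabla^jb(\omega)|\le C_j(1+|\omega|)^{m-j}$ for all $j$, and $b(\omega)=b_m(\omega)+o(|\omega|^m)$ at infinity. Here $b_m$ is homogeneous of degree $m$, continuous off the origin, and not constant.

Dissipativity is the positive maximum principle, which characterizes the generators of Lévy processes with killing [17]. We will not need that characterization. Classical operators include all constant-coefficient differential operators of positive order, fractional Laplacians and Riesz transforms.

### 2.2. Safe shrinking

Set $\Lambda=2M/z$. For $\theta\in\Theta$, define the penalized reward and the loss by
$$V_\theta(x)=\langle x,\theta\rangle-\Lambda(\langle x,B\theta\rangle-z)_+,\qquad \ell_\theta(x)=v(\theta)-V_\theta(x).$$
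If $x$ exceeds the threshold by $e>0$, then $zx/(z+e)$ is safe, so $\langle x,\theta\rangle\le v(\theta)+Me/z$. Therefore
$$\max_xV_\theta(x)=v(\theta),\qquad (\langle x,B\theta\rangle-z)_+\le\ell_\theta(x)\le C. \tag{4}$$

Write $V_\star$ and $\ell_\star$ when $\theta=\theta_\star$. We call $\theta\in\Theta$ *$\epsilon$-accurate* if
$$|V_\theta(x)-V_\star(x)|\le\tfrac14(\ell_\star(x)+\epsilon)\quad\text{for all }x\in\mathcal D_0 .$$
The estimate $\theta=0$ is $\epsilon_0$-accurate for $\epsilon_0=4M(1+\Lambda)$. Given $\theta$ and $\epsilon\le\epsilon_0$, the *shrunk version* of $x$ is $\alpha(x)x$, where
$$\alpha(x)=\frac{z}{z+2\ell_\theta(x)+2\epsilon}\ge c .$$

**Lemma 2.2.** *If $\theta$ is $\epsilon$-accurate, then*
$$\tfrac12(\ell_\star+\epsilon)\le\ell_\theta+\epsilon\le\tfrac32(\ell_\star+\epsilon).$$
*Moreover, for every $x$, the action $\alpha(x)x$ is safe and has regret at most $C(\ell_\theta(x)+\epsilon)$.*

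*Proof.* Accuracy gives $V_\theta\le v(\theta_\star)+\epsilon/4$ everywhere, and $V_\theta\ge v(\theta_\star)-\epsilon/4$ at an optimal action. Thus $|v(\theta)-v(\theta_\star)|\le\epsilon/4$ and $|\ell_\theta-\ell_\star|\le\ell_\star/4+\epsilon/2$. This proves the first claim. By (4), $\langle x,B\theta_\star\rangle\le z+2(\ell_\theta(x)+\epsilon)$, which proves safety. The regret is at most $\ell_\star(x)+M(1-\alpha(x))$. ∎

### 2.3. Exploration phase

**Gap functions.** Add a point $\dagger$ with $\theta(\dagger)=B\theta(\dagger)=0$, and regard actions as probability measures on $\mathbb T^d\cup\{\dagger\}$. For the current estimate $\theta$ and $\nu\in[0,\Lambda]$, let
$$L_\nu(u)=\theta(u)-\nu(B\theta(u)-z),\qquad \Phi(\nu)=\max_{u\in\mathbb T^d\cup\{\dagger\}}L_\nu(u)-v(\theta).$$
Then $V_\theta(x)=\min_\nu\langle x,L_\nu\rangle$. By the minimax theorem, the convex function $\Phi$ has minimum zero. For $\tau>0$, let $\nu_\tau$ be the midpoint of the interval $\{\Phi\le\tau\}$, and set
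$$G_\tau=v(\theta)+2\tau-L_{\nu_\tau}.$$
By construction,
$$G_\tau\ge\tau,\qquad\langle x,G_\tau\rangle\le\ell_\theta(x)+2\tau. \tag{5}$$

**Wavelets.** Suppose that $B$ is classical. Take a periodized orthonormal basis $\{1\}\cup\{\Psi_Q\}$ of compactly supported wavelets, with sufficiently many derivatives and vanishing moments [18, Ch. 3]. Each index $Q$ has a width $w\in\{1,\frac12,\frac14,\dots\}$ and a position $u_Q\in w\mathbb Z^d/\mathbb Z^d$. There are $2^d-1$ indices for each width and position, and $\Psi_Q$ is supported within distance $Cw$ of $u_Q$.

Let $\psi_Q=\Psi_Q/\|\Psi_Q\|_{L^1}$ and $\tilde\psi_Q=\|\Psi_Q\|_{L^1}\Psi_Q$. Then $|\psi_Q|$ is a probability density, $\int\psi_Q=0$, and
$$\theta=\int\theta+\sum_Q\langle\psi_Q,\theta\rangle\tilde\psi_Q .$$
The wavelet characterization of Sobolev norms states that $\sum_Qw^{-2s-d}\langle\Psi_Q,\theta\rangle^2\le C\|\theta\|_s^2$, and likewise with $\rho$ in place of $s$. Since $\|\Psi_Q\|_{L^1}\asymp w^{d/2}$,
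$$|\langle\psi_Q,\theta\rangle|\le Cw^s,\qquad|\langle\psi_Q,B\theta\rangle|\le Cw^\rho\qquad(\theta\in\Theta). \tag{6}$$
With distances measured on the torus, we also have
$$|\tilde\psi_Q(u)|+|B\tilde\psi_Q(u)|\le Cw^{-m}\big(1+|u-u_Q|/w\big)^{-d-6}. \tag{7}$$
Indeed, the $j$th derivatives of $w^mb(\omega/w)$ are $O((w+|\omega|)^{m-j})$. The Fourier transform of each mother wavelet vanishes to high order at zero and decays to high order at infinity, as do its derivatives. The product of the two therefore has derivatives up to order $d+6$ bounded in $L^1$, uniformly in $w$. Fourier inversion, rescaling and periodization give (7).

**Probes.** For a positive continuous function $G$, define
$$\Gamma_Q(G)=\min_{u\in\mathbb T^d}G(u)\big(1+|u-u_Q|/w\big)^5 .$$
With the constant $K\ge1$ of Lemma 3.2, set
$$a_Q=\frac{\epsilon}{16K\,\Gamma_Q(G_\epsilon)}.$$
Let $x_Q$ minimize $\ell_\theta$ among the actions $a_Q|\psi_Q|+(1-a_Q)x'$, $x'\in\mathcal D_0$. The two *probes*
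$$x_Q^\pm=x_Q\pm a_Q\psi_Q$$
belong to $\mathcal D_0$, and their expected rewards differ by $2a_Q\langle\psi_Q,\theta_\star\rangle$.

All coefficients of a given width receive the same number of rounds. Only their amplitudes $a_Q$ adapt to the estimate. The constants $\gamma$ and $C_0$ below are fixed in Lemma 3.3.

> **Algorithm 1: Safe Wavelet Probing (Safe-WP)**
>
> Start with $\theta=0$ and $\epsilon=\epsilon_0$. Repeat the following epoch until round $T$.
>
> Let $W$ be the set of widths with $w^\rho>\gamma\epsilon$. Set $J=1+|W|$ and $n_w=\lceil C_0J^2\epsilon^{-2}w^{-2m}\log T\rceil$.
>
> **Exploration phase**
> 1. Play $z/M$ times Lebesgue measure for $n_1$ rounds. Rescale the average reward to get an estimate $\bar c_0$ of $\int\theta_\star$.
> 2. For each $Q$ of width $w\in W$, play the shrunk versions of $x_Q^+$ and $x_Q^-$ for $n_w$ rounds each. Divide each average reward by its shrinking factor. Let $\bar c_Q$ be the difference of the results, divided by $2a_Q$.
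> 3. Choose $\theta'\in\Theta$ such that $|\int\theta'-\bar c_0|\le\gamma\epsilon$ and $|\langle\psi_Q,\theta'\rangle-\bar c_Q|\le\gamma w^m\Gamma_Q(G_\epsilon)/J$ for all probed $Q$. If there is none, take $\theta'=0$.
>
> **Exploitation phase**
>
> 4. Play the shrunk version of a maximizer of $V_\theta$ for $\lceil\epsilon^{-p-1}\rceil$ rounds.
> 5. Replace $(\theta,\epsilon)$ by $(\theta',\epsilon/2)$.

## 3. REGRET ANALYSIS

Suppose that $\theta$ is $\epsilon$-accurate. By Lemma 2.2 and (6), the regret of a shrunk probe is at most a constant times
$$\underbrace{\ell_\theta(x_Q)}_{\text{Term I}}+\underbrace{w^\rho+\epsilon}_{\text{Term II}}. \tag{8}$$
For $w\in W$, Term II is $O(w^\sigma)$. Term I can be much larger for an individual $Q$. Our main task is to show that its average over the indices of width $w$ is $\widetilde{\mathcal O}(w^\sigma)$. We first relate it to the gap functions.

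**Lemma 3.1.** *(a) If $\tau\ge\epsilon$, then $G_\tau\le4(\tau/\epsilon)G_\epsilon$.*

*(b) Let $\pi$ be a probability measure and $a\ge0$, with $a\langle\pi,G_\tau\rangle\le\tau/4$. Then some action $x=a\pi+(1-a)x'$ has $\ell_\theta(x)\le\tau$.*

*Proof.* Write $v=v(\theta)$. We claim that for all $\nu\in[0,\Lambda]$ and $\tau>0$,
$$v-L_\nu\le2\max\{1,\Phi(\nu)/\tau\}\,G_\tau. \tag{9}$$
If $\Phi(\nu)\le\tau$, the same holds at the reflected point $2\nu_\tau-\nu$. The functions $v+2\tau-L_\nu$ and $v+2\tau-L_{2\nu_\tau-\nu}$ are then positive and sum to $2G_\tau$, which gives (9).

Otherwise, put $q=\Phi(\nu)/\tau>1$. Let $\nu_0$ be a zero of $\Phi$, and let $\nu'=\nu_0+(\nu-\nu_0)/q$. Convexity gives $\Phi(\nu')\le\tau$. Since $v-L_{\nu_0}\ge0$,
$$v-L_\nu=q(v-L_{\nu'})-(q-1)(v-L_{\nu_0})\le2qG_\tau .$$

For (a), apply (9) at level $\epsilon$ with $\nu=\nu_\tau$, and use $G_\epsilon\ge\epsilon$.

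For (b), note that $a\le1/4$ by (5). The minimax theorem and (9) give
$$\begin{aligned}\max_{x'}V_\theta(a\pi+(1-a)x')-v&=\min_\nu\big[(1-a)\Phi(\nu)-a\langle\pi,v-L_\nu\rangle\big]\\&\ge\min_\nu\big[\tfrac34\Phi(\nu)-\tfrac12\max\{\tau,\Phi(\nu)\}\big]\ge-\tau/2.\qquad∎\end{aligned}$$

Call $Q$ *steep* for $G$ if the maximum of $G$ on the support of $\psi_Q$ exceeds $K\Gamma_Q(G)$. The next lemma is the source of the threshold at three derivatives.

**Lemma 3.2.** *There are constants $K$ and $C$, depending only on $d$ and the wavelets, with the following property. Let $G\ge\tau>0$ be continuous on $\mathbb T^d$. Suppose that a smooth $F$ satisfies $\|G-F\|_\infty\le\eta$ and $\|\nabla^3F\|_\infty\le\eta/w^3$. Then at most a fraction $C\eta/\tau$ of the indices of width $w$ are steep for $G$.*

*Proof.* We may assume $0<\eta\le\tau/2$. Then $G/2\le F\le3G/2$ and $F\ge\tau/2\ge\eta$. Lift $F$ to $\mathbb R^d$ and rescale so that $w=1$. The Hessian of $F$ is now $\eta$-Lipschitz. Let $D(u)$ be its operator norm.

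Take a unit step against the gradient. Taylor's formula and the positivity of $F$ give
$$|\nabla F|\le2F+D. \tag{10}$$
A second use of Taylor's formula then gives
$$F(y)\le C(1+|y-u|)^3\big(F(u)+D(u)\big). \tag{11}$$

Let $Q$ be steep. There are $u$ and $y$ with $|y-u_Q|\le C$ and $F(y)>\frac K3t^5F(u)$, where $t=1+|u-u_Q|$. By (11),
$$D(u)\ge K_1t^2F(u),$$
where $K_1\to\infty$ as $K\to\infty$.

Along any segment from $u$ to the cell $u_Q+[0,1)^d$, the function $D$ changes by at most $C\eta t$. For large $K$, this is at most $D(u)/2$. Together with (10), this shows that every point of the cell satisfies
$$D\ge t^2\tau,\qquad|\nabla F|\le CtD .$$
The cell is therefore contained in $\bigcup_{j\ge0}Y_j$, where
$$Y_j=\{4^j\tau\le D<4^{j+1}\tau,\ \ |\nabla F|\le C8^j\tau\}.$$

To bound the density of $Y_j$, tile $\mathbb R^d$ by cubes of diameter $H=4^j\tau/(2\eta)$. If a cube meets $Y_j$, there is a unit vector $e$ such that $|\partial_e^2F|\ge4^j\tau/2$ throughout the cube. Within the cube, $\partial_eF$ is then monotone on each line parallel to $e$, and the line meets $Y_j$ in length at most $C2^j$. So $Y_j$ has density at most $C2^j/H\le C2^{-j}\eta/\tau$. Summing over $j$ bounds the density of the steep cells. By periodicity, this bounds their fraction on the torus. ∎

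We apply the lemma to $G_\tau$. Up to an additive constant, its $\|\cdot\|_\rho$ norm is bounded. Let $F$ be its Fourier truncation to $|k|\le1/w$. Cauchy–Schwarz gives
$$\|G_\tau-F\|_\infty\le Cw^\rho,\qquad\|\nabla^3F\|_\infty\le C\Big(\sum_{0<|k|\le1/w}|k|^{6-2\rho-d}\Big)^{1/2}.$$
Hence the lemma applies with $\eta=Cw^\sigma\log(2/w)$.

If $\tau\ge\epsilon$ and $Q$ is not steep for $G_\tau$, Lemma 3.1(a) gives
$$a_Q\langle|\psi_Q|,G_\tau\rangle\le a_QK\,\Gamma_Q(G_\tau)\le\tau/4 .$$
Lemma 3.1(b) then gives $\ell_\theta(x_Q)\le\tau$. So for every $\tau\ge\epsilon$, Term I exceeds $\tau$ for at most a fraction $C\eta/\tau$ of the indices of width $w$. It is also bounded, by (4). Integrating over $\tau$ yields
$$w^d\sum_{Q\text{ of width }w}\ell_\theta(x_Q)\le C\epsilon+Cw^\sigma\log(2/w)\log(C/\epsilon). \tag{12}$$

### 3.1. Upper bound for classical operators

We next check that the probes gather enough information.

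**Lemma 3.3.** *For suitable $\gamma$ and $C_0$, with probability at least $1-1/T$, every epoch starts with an $\epsilon$-accurate estimate.*

*Proof.* Given the past, the error of $\bar c_Q$ is sub-Gaussian with parameter at most
$$\frac{C}{a_Q\sqrt{n_w}}\le\frac{Cw^m\Gamma_Q(G_\epsilon)}{J\sqrt{C_0\log T}} .$$
The error of $\bar c_0$ has parameter at most $C\epsilon/\sqrt{C_0\log T}$. Given $\gamma$, choose $C_0$ so that each estimate misses its tolerance in Step 3 with probability at most $T^{-2}$. At most $T$ estimates are made. Hence, with probability at least $1-1/T$, the true parameter is feasible in every execution of Step 3.

On this event, suppose that $\theta$ is $\epsilon$-accurate, and let $E=\theta'-\theta_\star$. Its mean is at most $2\gamma\epsilon$ in absolute value, and its probed coefficients are at most $2\gamma w^m\Gamma_Q(G_\epsilon)/J$. Its other coefficients are $O(w^s)$ by (6). From (7) and the definition of $\Gamma_Q$,
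$$\begin{aligned}|E(u)|+\Lambda|BE(u)|&\le C\gamma\epsilon+\frac{C\gamma G_\epsilon(u)}J\sum_{Q\text{ probed}}\Big(1+\frac{|u-u_Q|}w\Big)^{-d-1}+C\sum_{w\notin W}w^\rho\\&\le C_1\gamma\,G_\epsilon(u),\end{aligned}$$
where $C_1$ does not depend on $\gamma$. Integrate against $x$, and use (5) and Lemma 2.2:
$$|V_{\theta'}(x)-V_\star(x)|\le C_1\gamma(\ell_\theta(x)+2\epsilon)\le3C_1\gamma(\ell_\star(x)+\epsilon).$$
With $\gamma=1/(24C_1)$, the estimate $\theta'$ is $\epsilon/2$-accurate. Induction completes the proof. ∎

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and let $B$ be classical of order $m$. Then Safe-WP is safe and has expected regret $\widetilde{\mathcal O}(T^{p/(p+1)})$, with $p$ as in (3).*

*Proof.* The failure event of Lemma 3.3 contributes $O(1)$ to the expected regret. Outside it, all actions are safe: those of Step 1 by the choice of $M$, and the others by Lemma 2.2.

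Because of Step 4, every epoch that starts has $\epsilon\ge cT^{-1/(p+1)}$. In such an epoch, Step 1 costs $\widetilde{\mathcal O}(\epsilon^{-2})$ and Step 4 costs $O(\epsilon^{-p})$. By (8) and (12), the probes of width $w$ cost
$$\widetilde{\mathcal O}\big(n_ww^{-d}w^\sigma\big)=\widetilde{\mathcal O}\big(\epsilon^{-2}w^{\sigma-2m-d}\big).$$
This expression is monotone in $w$, and $(\gamma\epsilon)^{1/\rho}<w\le1$. At the two endpoints it has order $\epsilon^{-(2s+d-\sigma)/\rho}$ and $\epsilon^{-2}$. The epoch therefore costs $\widetilde{\mathcal O}(\epsilon^{-p})$. Summing the geometric series over the epochs proves the bound. ∎

### 3.2. Upper bound for scalar and dissipative operators

For these operators, the phased elimination of [11] can be made safe at no cost in the exponent. We use the following result of [10, 11]. In any finite $X\subset\mathbb T^d$, one can choose $n$ points in advance whose noisy values estimate $\theta_\star$ uniformly on $X$, with probability $1-\delta$, to within
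$$C\sqrt{I_n\log(2|X|/\delta)/n}.$$
Here $I_n$ is the maximal information gain. Our kernel has bounded eigenfunctions and eigenvalues of order $j^{-(2s+d)/d}$, so $I_n=\widetilde{\mathcal O}(n^{d/(2s+d)})$ by [12]. When $|X|$ and $1/\delta$ are polynomial in $T$, accuracy $\epsilon$ thus takes
$$\widetilde{\mathcal O}(\epsilon^{-2-d/s})\text{ observations.} \tag{13}$$

**Theorem 3.5.** *Under Assumptions 1 and 2, if $B$ is scalar or dissipative, then $R^\star(T)=\widetilde{\mathcal O}(T^{(s+d)/(2s+d)})$.*

*Proof.* Write $\theta^{\max}=\max\{0,\max_u\theta(u)\}$, so that $v(\theta)\le\theta^{\max}$. For dissipative $B$, we first show that there is $\epsilon_1>0$ such that, on $\Theta$,
$$\theta(u)>\theta^{\max}-\epsilon_1\quad\Longrightarrow\quad B\theta(u)\le z. \tag{14}$$
Choose a radius over which every $B\theta$ varies by at most $z/2$. Let $\chi$ be a smooth bump supported within that radius, with $\chi(0)=1$. For smooth $\theta$, the function $\theta+\epsilon_1\chi(\cdot-u)$ attains a positive global maximum at some $u'$ within that radius of $u$. Dissipativity gives $B\theta(u')\le\epsilon_1\|B\chi\|_\infty$, which is at most $z/2$ for small $\epsilon_1$. This proves (14) for smooth $\theta$. Fourier truncation extends it to all of $\Theta$.

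Let $X$ be a grid of size polynomial in $T$ that contains a $1/T$-maximizer of every $\theta\in\Theta$. For $\epsilon=M,M/2,\dots$, maintain an estimate $\bar\theta$ within $\epsilon$ of $\theta_\star$ on $X$, starting from $\bar\theta=0$. If $\max_X\bar\theta<-\epsilon$, play the origin from then on, at total cost at most one. Otherwise, delete from $X$ the points with $\bar\theta<\max_X\bar\theta-2\epsilon$. The best grid point survives, and every survivor satisfies
$$\theta_\star(u)\ge\theta_\star^{\max}-4\epsilon-1/T .$$

To observe a survivor $u$, play $a\delta_u$ and divide the reward by $a$, where $a$ is chosen as follows.

- If $B$ is dissipative, take $a=1$ when $4\epsilon+1/T<\epsilon_1$, and $a=z/M$ otherwise. This case includes the nonpositive scalars.
- If $B=\mu I$ with $\mu>0$, take $a=z/\max\{z,\mu(\bar\theta(u)+\epsilon)\}$. When $a<1$, the expected reward is at least $z/\mu-2\epsilon\ge v(\theta_\star)-2\epsilon$.

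In both cases $a\ge c$, the action is safe, and its regret is $O(\epsilon+1/T)$. By (13) with $\delta=T^{-2}$, a phase of $\epsilon^{-2-d/s}\operatorname{polylog}T$ rounds halves the tolerance. Summing over the phases proves the bound. ∎

## 4. LOWER BOUNDS

In this section the noise is $\mathcal N(0,R^2)$ and $T$ is large. We begin with a standard change of measure, adapted to safe policies.

**Lemma 4.1.** *There is $c_0>0$, depending only on $R$, such that the following holds. Let $\theta_0,\theta_0+f_1,\dots,\theta_0+f_N\in\Theta$ satisfy $\|f_j\|_\infty^2\le c_0$ and $v(\theta_0+f_j)\ge v(\theta_0)+\epsilon$, where $\epsilon\ge T^{-1/2}$. Suppose that every action $x$ safe for $\theta_0$ satisfies*
$$\frac1N\sum_j\langle x,f_j^2\rangle\le\beta\big(v(\theta_0)-\langle x,\theta_0\rangle\big)+\frac{c_0}T .$$
*Then $R^\star(T)\ge\min\{c_0/\beta,\ \epsilon T/4\}-2M$, where $c_0/0=\infty$.*

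*Proof.* Fix a safe policy. Its regret is nonnegative on safe runs, and unsafe runs contribute at most $2M$ in absolute value to its expectation.

Suppose that its expected regret under $\theta_0$ is at most $c_0/\beta-2M$. Put $Z_j=\sum_t\langle x_t,f_j^2\rangle$. Averaging over $j$, and treating safe and unsafe runs separately, we find $j$ with $\mathbb E_0Z_j\le3c_0$. For either kind of feedback, the Kullback–Leibler divergence between the histories under $\theta_0$ and $\theta_0+f_j$ is at most $\mathbb E_0Z_j/(2R^2)$.

Let $A$ be the event that $Z_j\le1/4$ and all actions are safe for $\theta_0$. Then $\mathbb P_0(A)\ge1-12c_0-1/T$. For small $c_0$, Pinsker's inequality gives $\mathbb P_j(A)\ge1/2$. On $A$, Cauchy–Schwarz gives $\sum_t\langle x_t,f_j\rangle\le\sqrt T/2$, while $\langle x_t,\theta_0\rangle\le v(\theta_0)$ for all $t$. So the regret under $\theta_0+f_j$ is at least $\epsilon T/2$ on $A$. ∎

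The difficulty is that the reward and the constraint cannot be chosen separately. We will prescribe the gap function and recover the parameter through the resolvent $\mathcal R_\lambda=(\lambda-B)^{-1}$.

**Lemma 4.2.** *Suppose that $B$ is neither scalar nor dissipative. Then there are $\lambda>0$ and a smooth $F_1\ge0$, vanishing near the origin, such that $\mathcal R_\lambda$ maps smooth functions to smooth functions and $\mathcal R_\lambda F_1(0)<0$.*

*Proof.* Let
$$\Omega(\lambda)=\sum_k(1+|k|)^{-d-1}|\lambda-b(k)|^{-1}.$$
For $d/(d+1)<q<1$,
$$\int_n^{n+1}\Omega^q\,d\lambda\le\sum_k(1+|k|)^{-(d+1)q}\int_n^{n+1}|\lambda-b(k)|^{-q}\,d\lambda .$$
The right side is finite, and tends to zero as $n\to\infty$ by dominated convergence. So $\Omega$ is finite almost everywhere, and $\Omega(\lambda_n)\to0$ along some sequence $\lambda_n\to\infty$.

When $\Omega(\lambda)<\infty$, the multiplier of $\mathcal R_\lambda$ grows at most polynomially. Hence $\mathcal R_\lambda$ preserves smoothness, and
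$$|\mathcal R_\lambda E(0)|\le C\,\Omega(\lambda)\sum_{j\le d+1}\|\nabla^jE\|_{L^1}. \tag{15}$$

We next find such a $\lambda>0$ and a smooth $F\ge0$ with $F(0)=0$ and $\mathcal R_\lambda F(0)<0$.

*Case $b(0)>0$.* Since $B$ is not scalar, some $k$ has $b(k)\ne b(0)$. For $F(u)=1-\cos(2\pi k\cdot u)$,
$$\mathcal R_\lambda F(0)=\frac1{\lambda-b(0)}-\operatorname{Re}\frac1{\lambda-b(k)},$$
which tends to $-\infty$ as $\lambda\uparrow b(0)$.

*Case $b(0)\le0$.* Since $B$ is not dissipative, after a translation some smooth $\theta$ has a nonnegative global maximum at $0$ and $B\theta(0)>0$. Then $F=\theta(0)-\theta$ satisfies $BF(0)<0$. By (15), the identity
$$\lambda^2\mathcal R_\lambda F=\lambda F+BF+\mathcal R_\lambda B^2F$$
gives $\lambda_n^2\mathcal R_{\lambda_n}F(0)\to BF(0)<0$.

Finally, let $0\le\chi\le1$ be a smooth cutoff equal to one near zero, and put $E_h=F\chi(\cdot/h)$. Because $F$ vanishes to second order at zero, $\|\nabla^jE_h\|_{L^1}=O(h^{d+2-j})$. By (15), $\mathcal R_\lambda E_h(0)=O(h)$. Take $F_1=F-E_h$ with $h$ small. ∎

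**The base instance.** Fix any smooth $F_2\ge0$ with $F_2(0)=0$. Choose $\zeta>0$ so small that $F=F_1+\zeta F_2$ still has $\mathcal R_\lambda F(0)<0$. Set $\theta_0=-\kappa\mathcal R_\lambda F$, with $\kappa>0$ chosen so that $\lambda\theta_0(0)=3z$. The norm of $\theta_0$ is proportional to $z$, so it is at most $S/2$ when $z/S$ is small. We have
$$B\theta_0=\lambda\theta_0+\kappa F .$$
Every safe action therefore earns at most $z/\lambda$, and $\delta_0/3$ earns exactly that. More precisely, every action $x$ safe for $\theta_0$ satisfies
$$v(\theta_0)-\langle x,\theta_0\rangle\ge\frac{\kappa\zeta}\lambda\langle x,F_2\rangle. \tag{16}$$

Let $U$ be a neighborhood of zero on which $F_1=0$ and $2z\le B\theta_0\le4z$. Suppose that $y\in U$ and a perturbation $f$ satisfy
$$F_2(y)=0,\qquad f(y)=0,\qquad Bf(y)=-e\in[-z,0).$$
The mass $z/(B\theta_0(y)-e)\le1$ placed at $y$ is safe for $\theta_0+f$. Its reward shows that
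$$v(\theta_0+f)\ge\frac z\lambda\cdot\frac{B\theta_0(y)}{B\theta_0(y)-e}\ge v(\theta_0)+\frac e{4\lambda}. \tag{17}$$

**Theorem 4.3.** *Let Assumption 2 hold.*

*(a) For every $B$, $R^\star(T)\ge cT^{(s+d)/(2s+d)}$.*

*(b) If $B$ is neither scalar nor dissipative, there is $c_B>0$, depending only on $B,s,d$, such that $R^\star(T)\ge cT^{2/3}$ whenever $z\le c_BS$.*

*(c) If in addition $B$ is classical of order $m$, then $c_B$ can be chosen so that $R^\star(T)\ge cT^{p/(p+1)}$ whenever $z\le c_BS$.*

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^d)$ and small $h$, consider the bumps
$$f_y(u)=c_1h^s\varphi((u-y)/h).$$
Their Fourier coefficients have modulus $c_1h^{s+d}|\hat\varphi(hk)|$. Thus $\|f_y\|_s\le S/2$ for a small constant $c_1$, and $\|Bf_y\|_\infty\le Ch^\rho$. We always choose centers so that the bumps have disjoint supports.

(a) Take $\theta_0=0$, $\varphi(0)=1$ and $N\asymp h^{-d}$ centers. The action $\delta_y$ is safe for $f_y$, so $v(f_y)\ge c_1h^s$. Also $N^{-1}\sum_yf_y^2\le Ch^{2s+d}$. Apply Lemma 4.1 with $\beta=0$ and $h=cT^{-1/(2s+d)}$.

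(b) Take $F_2(u)=\sum_i(1-\cos2\pi u_i)$. Since $B$ is not scalar, there is a real trigonometric polynomial $f$ with $f(0)=0$ and $Bf(0)=-1$. It satisfies $f^2\le CF_2$. By (16) and (17), Lemma 4.1 applies to the single perturbation $T^{-1/3}f$, with $\beta\asymp T^{-2/3}$ and $\epsilon\asymp T^{-1/3}$.

(c) Convergence of Riemann sums gives
$$Bf_y(y)=c_1h^\rho\Big(\int b_m\hat\varphi+o(1)\Big)\quad\text{as }h\to0 .$$
Suppose that the distribution $\varphi\mapsto\int b_m\hat\varphi$ vanished on $u_i\varphi_1(u)$ for every coordinate $i$ and every test function $\varphi_1$. It would then be a multiple of $\delta_0$, and $b_m$ would be constant. So we can choose a real $\varphi=u_i\varphi_1$ with $\int b_m\hat\varphi=-1$. For this choice, $f_y(y)=0$. By (17), every center $y\in U$ with $F_2(y)=0$ gives a gain $\epsilon\asymp h^\rho$.

By (b), we may assume $p>2$.

*If $\rho\le3$,* take $F_2=0$ and $N\asymp h^{-d}$ centers in $U$. As in (a), use $\beta=0$ and $h=cT^{-1/(2s+d)}$. Lemma 4.1 gives regret of order
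$$Th^\rho\asymp T^{(2s+d-\rho)/(2s+d)}=T^{p/(p+1)} .$$

*If $\rho>3$,* take $F_2=u_i^2$ near zero, and $N\asymp h^{1-d}$ centers near zero on the hyperplane $u_i=0$. Then $|f_y(u)|\le Ch^{s-1}|u_i|$, so
$$N^{-1}\sum_yf_y^2\le Ch^{2s+d-3}F_2 .$$
By (16), we may take $\beta\asymp h^{2s+d-3}$. For $h=T^{-1/(2s+d-3+\rho)}$, both $1/\beta$ and $\epsilon T$ have order $T^{p/(p+1)}$.

In all these applications $\epsilon\sqrt T\to\infty$ and the perturbations tend to zero uniformly, as Lemma 4.1 requires. ∎

Theorems 3.4, 3.5 and 4.3 prove the first three rows of the table.

## 5. EXAMPLES

Throughout this section, $z/S$ is small.

**Curvature.** Let $d=1$ and $s>2$. The operator $B\theta=\theta''$ is dissipative, so its exponent is $(s+1)/(2s+1)$. The operator $B\theta=-\theta''$ limits exposure to sharp peaks and is not dissipative. Its exponent is
$$\frac{s+3}{2s+1}\quad\text{for }s\le5,\qquad\frac{2s-2}{3s-4}\quad\text{for }s\ge5 .$$
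At $s=5$, changing the sign of $B$ changes the regret from $T^{6/11}$ to $T^{8/11}$. No bound that depends only on a norm of $B$ can be sharp for both.

**Riesz transforms.** These are classical of order zero. Their kernels are odd and do not vanish identically off the origin, so they are not dissipative. By (3), they have the unconstrained exponent exactly when $s\le\min\{d,3\}$.

**Shifts.** A shift also has a bounded multiplier, but it violates the locality estimate (7). For a shift, a single pure exploration phase, as in [1, 2], is optimal.

**Proposition 5.1.** *Let $B\theta=\theta(\cdot+y_0)$ with $y_0\ne0$ in $\mathbb T^d$. If $z/S$ is small, then $R^\star(T)$ has order $T^{(2s+d)/(3s+d)}$, up to logarithmic factors.*

*Proof.* The actions $(z/M)\delta_u$ are always safe. By (13) on a fine grid, $\widetilde{\mathcal O}(\epsilon^{-2-d/s})$ of them yield a $\theta\in\Theta$ with $\|\theta-\theta_\star\|_\infty\le\epsilon$. Since $B$ preserves the supremum norm, $\theta$ is $O(\epsilon)$-accurate. Commit to the shrunk maximizer of $V_\theta$, and take $\epsilon=T^{-s/(3s+d)}$. Lemma 2.2 gives the upper bound.

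For the lower bound, $B$ is not scalar, and it is not dissipative because $B1=1$. Take $F_2$ equal to zero near $0$ and to one near $y_0$. Use $N\asymp h^{-d}$ disjoint bumps $f_{y+y_0}$, with $y$ near zero and $\varphi(0)=-1$. By (16) and (17), Lemma 4.1 applies with $\beta\asymp h^{2s+d}$ and $\epsilon\asymp h^s$. Take $h=T^{-1/(3s+d)}$. ∎

## 6. CONCLUSION

We have shown that the price of an unobserved constraint depends on the sign, order and locality of the operator that defines it. When $s>d$ and $z/S$ is small, a translation-invariant operator preserves the unconstrained exponent if and only if it is scalar or dissipative. For every other classical operator, at every smoothness $s>m$, Safe-WP attains the minimax exponent $p/(p+1)$. This exponent tends to the value $2/3$ of [1, 2] as $s\to\infty$.

Our results do not give the exact exponent for smoothing operators, or for operators that are not translation invariant. They also use mixed actions, and restricting the learner to single safe locations may change the rates. Finally, it remains open whether Thompson Sampling, with the inflation of [2] made frequency dependent, can attain these exponents.
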